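\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Exec}{\mathsf{Exec}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\sqr}{\mathsf{sq}}
\newcommand{\nxt}{\mathtt{next}}
\newcommand{\key}{\mathtt{key}}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\assume}{\kw{assume}}
\newcommand{\assert}{\kw{assert}}
\newcommand{\nt}[1]{\mathit{#1}}
\newcommand{\twoexp}{\mathsf{2EXPTIME}}

\begin{document}
\title{Finite Test Suites for the Synthesis of Coherent Uninterpreted Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite Test Suites for Coherent Synthesis}
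\institute{}
\maketitle

\begin{abstract}
It is decidable whether a grammar generates a correct coherent uninterpreted
program. We ask when such a problem can be solved by testing. Is there a finite
set of finite data models that exposes every incorrect coherent program of the
grammar? The answer depends on cycles in the models. For null-terminated models,
which are acyclic apart from an absorbing $\nil$, the question is decidable.
Over any fixed finite signature with a unary function it is $\twoexp$-complete,
and when such a set exists, models of triply exponential size are sufficient and
sometimes necessary. If circular lists are admitted, or lists with a single
extra self-loop, the question is undecidable, even for loop-free programs with
nine variables and two unary functions. Hence the domain size at which bounded
synthesis first detects that a coherent problem is unrealizable has no
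computable bound.
\end{abstract}

\section{Introduction}

Many program synthesizers work from examples. They search a grammar for a
candidate that behaves well on a few inputs, ask a verifier for an input on
which the candidate is wrong, and repeat. This is counterexample-guided
inductive synthesis, or CEGIS~\cite{sketch,sygus}. Often they also cut the data
domain down to a few bits~\cite{sketch}. When the grammar generates infinitely
many programs, both methods rely on the hope that finitely many finite examples
tell the right programs from the wrong ones. Hu et al.~\cite{hu19,hu20} proved
many problems unrealizable from a few examples, and they also exhibited
unrealizable problems for which no finite set of examples is enough.

Krogmeier, Mathur, Murali, Madhusudan and Viswanathan~\cite{kmmmv} found a
setting in which synthesis can be decided outright. Their programs have loops
and compute with uninterpreted functions, and they must satisfy their assertions
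in every data model. Whether a grammar $\G$ generates a correct program that is
\emph{coherent}, in the sense of~\cite{mmv}, is $\twoexp$-complete. That paper
also shows how to encode a finite set of examples by assertions. We study the
opposite direction.

\emph{Call a finite set of finite data models a test suite for $\G$ if every
incorrect coherent program of $\G$ fails on one of them. We show that the
existence of a test suite is decidable when the models are null-terminated, and
undecidable when they may contain a single further cycle.}

A test suite replaces the specification for all the programs of $\G$ at once,
whatever their size. If $\G$ is unrealizable, the suite certifies this. A suite
exists exactly when CEGIS with smallest counterexamples reaches an answer no
matter which candidates are proposed.

Our main positive result concerns \emph{null-terminated} models. These have an
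absorbing element $\nil$ and are otherwise acyclic, like ordinary lists, trees
and dags. Fix a finite signature, with symbols of any arity. We decide whether a
null-terminated test suite exists in time polynomial in the grammar and doubly
exponential in the number of variables. If one exists, models of triply
exponential size suffice (Theorem~\ref{thm:upper}). With one unary function the
problem is already $\twoexp$-hard, and triply exponential size can be necessary
(Theorem~\ref{thm:lower}). We know of no earlier procedure that decides whether
finitely many examples suffice for a class of synthesis problems with loops,
unbounded program size and infinite data.

Our negative result shows that little can be added to this class of models. The
problem is undecidable for \emph{every} class of finite models that contains
arbitrarily long circular lists with distinct keys. The same holds for
null-terminated lists attached to a header node that points to itself
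(Theorem~\ref{thm:undec}). For the class of all finite models the problem is
$\Sigma^0_1$-complete. Thus coherent realizability is decidable over models of
size at most $N$, for each $N$, and it is decidable over all models, yet one
cannot decide whether it holds for every $N$.

The undecidability has a simple cause. Coherence restricts the recomputation of
\emph{terms}, but on a cycle a new term can have an old \emph{value}. A program
that takes $N!$ steps returns to its starting point on every short cycle, and so
it can reread its input. For the decision procedure we show that the size of the
smallest null-terminated counterexample is governed by the least weight of a run
of a finite automaton. We then decide whether this weight is bounded over the
grammar, by adapting the limitedness games of Colcombet and
L\"oding~\cite{cl08} and Boja\'nczyk~\cite{boj}.

\subsubsection*{CEGIS and Transition Systems.}
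In Section~\ref{sec:further} we draw the consequences for the convergence of
CEGIS. We also consider the transition system synthesis problem of~\cite{kmmmv},
which behaves quite differently. There, unrealizability is always witnessed by
finite models of exponential size.

\section{Examples}\label{sec:examples}

We write $s^*$ for a part of the grammar that generates any number of copies of
the statement $s$ in sequence, and $s^+$ when there must be at least one. These
are not loops, since the synthesizer chooses the number of copies. All programs
in this section are coherent.

\begin{example}
Consider the programs
\[
k:=\key(x);\ k':=k;\ \langle\text{hole}\rangle;\ \assert(k=k'),
\]
where the hole is any sequence of blocks ``$x:=\nxt(x)$'' and
``$x:=\nxt(x);\,k':=\key(x)$''. A program is correct iff it avoids the second
block. Take a list of one node whose key is not $\nil$, and let
$\nxt(\nil)=\key(\nil)=\nil$. Every incorrect program fails on this model, so it
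forms a test suite by itself. Note that the failing executions are arbitrarily
long.
\end{example}

\begin{example}
The programs
\[
(x:=\nxt(x))^*;\ y:=\nxt(x);\ \assert(x=y)
\]
are all incorrect. Given finitely many null-terminated lists, a long enough
program reaches $\nil$ on each of them and passes. So there is no
null-terminated test suite. However, a circular list with two nodes exposes
every program.
\end{example}

\begin{example}\label{ex:factorial}
The programs
\[
(x:=\nxt(x))^*;\ k:=\key(x);\ (x:=\nxt(x))^+;\ k':=\key(x);\ \assert(k=k')
\]
are also all incorrect. If both repetitions have length $N!$, the two keys are
read at the same node in every model with at most $N$ elements. So there is no
test suite at all, and a synthesizer that bounds the domain finds a spurious
solution for every bound.
\end{example}

\section{Preliminaries}

We follow~\cite{kmmmv,mmv}. Throughout, $\Sigma$ is a fixed finite set of
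function symbols. Relations can be encoded by functions.

\subsubsection*{Programs and Grammars.}
Programs over a finite set $V$ of variables are given by
\begin{align*}
s ::={}& \kw{skip} \mid x:=y \mid x:=f(\bar z) \mid \assume(c) \mid \assert(\bot)\\
&\mid s;s \mid \kw{if}\ c\ \kw{then}\ s\ \kw{else}\ s \mid \kw{while}\ c\ s,
\end{align*}
where a condition $c$ is $x=y$ or $x\neq y$. We write $\assert(c)$ for
$\kw{if}\ c\ \kw{then}\ \kw{skip}\ \kw{else}\ \assert(\bot)$. A \emph{grammar}
$\G$ has start symbols and finitely many productions. Each right-hand side is one
of the forms above, with nonterminals in place of the substatements. We freely
write longer right-hand sides, which can be split using new nonterminals. The
set of generated programs is $L(\G)$.

\subsubsection*{Executions and Models.}
An \emph{execution} is a word whose letters are assignments, assumptions and
$\assert(\bot)$. The set $\Exec(s)$ of complete executions is $\{\varepsilon\}$
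for $\kw{skip}$ and $\{s\}$ for the other atomic statements. Further,
\begin{align*}
\Exec(s_1;s_2)&=\Exec(s_1)\,\Exec(s_2),\\
\Exec(\kw{if}\ c\ \kw{then}\ s_1\ \kw{else}\ s_2)&=\assume(c)\,\Exec(s_1)+\assume(\neg c)\,\Exec(s_2),\\
\Exec(\kw{while}\ c\ s)&=(\assume(c)\,\Exec(s))^*\,\assume(\neg c).
\end{align*}
A \emph{model} $\M$ is a $\Sigma$-structure together with initial values for the
variables. Its \emph{size} is its number of elements. An execution is
\emph{feasible} in $\M$ if each of its assumptions holds when it is reached. A
program $p$ \emph{fails} on $\M$ if some word of $\Exec(p)$ has a prefix
$\rho\cdot\assert(\bot)$ with $\rho$ feasible in $\M$. Otherwise it
\emph{passes} $\M$. It is \emph{correct} if it passes every model.

\subsubsection*{Coherence.}
Run an execution $\rho$ symbolically, with each variable $x$ starting at its own
constant $\hat x$. Let $T(\rho)$ be the set of terms held by a variable at some
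time. Two terms are \emph{congruent} if the equalities assumed in $\rho$ entail
that they are equal. After $\rho$:
\begin{itemize}
\item a step $x:=f(\bar z)$ is \emph{memoizing} if the term it computes is
either congruent to no member of $T(\rho)$ or congruent to the current term of
some variable;
\item a step $\assume(x=y)$ is \emph{early} if every member of $T(\rho)$ that is,
up to congruence, a superterm of the term of $x$ or of $y$ is congruent to the
current term of some variable.
\end{itemize}
An execution is \emph{coherent} if all its steps of these two kinds are
memoizing and early, respectively. A program is coherent if all its complete
executions are. A grammar is \emph{realizable} if it generates a correct
coherent program.

We use the usual congruence closure view of these notions. The \emph{term graph}
$H(\rho)$ has the congruence classes of $T(\rho)$ as its nodes. Each term
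$f(t_1,\dots,t_r)\in T(\rho)$ gives an \emph{entry} $f(u_1,\dots,u_r)=u$ on the
corresponding nodes, with an edge from each argument $u_i$ to the value $u$. A
node is \emph{live} if it contains the current term of a variable, and
\emph{dead} otherwise.

\begin{lemma}\label{lem:graph}
Let $\rho$ be an execution.
\begin{enumerate}
\item[(a)] If $H(\rho)$ has an $f$-entry on the nodes of $\bar z$, then
$x:=f(\bar z)$ moves $x$ to its value and leaves the graph unchanged. Otherwise
the step adds one node and one entry. It is memoizing iff the entry is absent or
has a live value.
\item[(b)] The step $\assume(x=y)$ takes the quotient of $H(\rho)$ by the least
equivalence $\theta$ that relates the nodes of $x$ and $y$ and obeys the
following rule: entries with the same symbol and $\theta$-related arguments have
$\theta$-related values. The step is early iff all nodes reachable from those of
$x$ and $y$ are live.
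\item[(c)] $\rho$ is feasible in some model iff the two sides of each assumed
disequality lie in different nodes. It is then feasible in a model whose
elements are the nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries make $H(\rho)$ a partial structure. Complete it freely, by giving
every undefined application a new element. The result satisfies the assumed
equalities and evaluates each member of $T(\rho)$ to its node. A term has its
value in $H(\rho)$ only if it can be evaluated using entries alone, and it is
then congruent to the members of that node. This gives (a). It also shows that
being a superterm up to congruence is the same as being reachable.

The identifications made by $\theta$ are entailed by the assumed equalities. No
others are, because the free completion of the quotient satisfies these
equalities. This gives (b). In (c) the condition is clearly necessary. If it
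holds, fill in the undefined entries with arbitrary nodes. \qed
\end{proof}

\subsection{The Test Suite Problem}

\begin{definition}[Test Suite]
Let $\C$ be a class of finite models. A \emph{test suite} for $\G$ in $\C$ is a
finite subset of $\C$ such that every incorrect coherent program in $L(\G)$
fails on one of its members. The \emph{test suite problem} for $\C$ asks whether
a given grammar has a test suite in $\C$.
\end{definition}

There are finitely many models of each size up to isomorphism. So a test suite
exists iff, for some $N$, every incorrect coherent program in $L(\G)$ fails on a
model in $\C$ of size at most $N$. The least such $N$ is the \emph{threshold} of
$\G$ in $\C$.

\begin{definition}[Null-Terminated Model]
A finite model is \emph{null-terminated} if it has an element $\nil$ such that
\begin{enumerate}
\item[(i)] $f(u_1,\dots,u_r)=\nil$ whenever some $u_i$ is $\nil$, and
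\item[(ii)] the edges $u_i\to f(u_1,\dots,u_r)$ form no cycle, and no self-loop,
on the other elements.
\end{enumerate}
\end{definition}

\section{Undecidability for Models with a Cycle}\label{sec:undec}

In this section $\Sigma=\{\nxt,\key\}$, with both symbols unary. We use two
families of models. Both have distinct elements $a_0,\dots,a_{m-1}$,
$b_0,\dots,b_{m-1}$ and $\nil$, with $\key(a_j)=b_j$ for all $j$ and
$\nxt(a_j)=a_{j+1}$ for $j<m-1$.
\begin{itemize}
\item In the \emph{circular list} $C_m$ we have $\nxt(a_{m-1})=a_0$, and the
variables start at $a_0$.
\item The \emph{list with header} $D_m$ has one more element $h$, with
$\nxt(h)=h$ and $\key(h)=a_0$, and the variables start at $h$.
\end{itemize}
All other function values are $\nil$. Only the self-loop at $h$ prevents $D_m$
from being null-terminated.

\begin{theorem}\label{thm:undec}
Let $\C$ be a class of finite models that contains $C_m$ for infinitely many
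$m$, or $D_m$ for infinitely many $m$. The test suite problem for $\C$ is
undecidable, even for grammars with nine variables all of whose programs are
coherent, loop-free and incorrect.
\end{theorem}

\begin{proof}
We reduce from the halting problem for deterministic two-counter machines that
start with both counters at zero~\cite{minsky}. A counter value $v$ is stored as
the key at position $v$ of a list. The variable $k_0$ represents zero, and
$k_1,k_2$ represent the counters. After $t$ steps, two further counters $k_3$
and $k_4$ represent $t$ and $2t$. They detect a repetition in the list, as in
Floyd's cycle-finding method. The remaining variables are $x,z,k,k'$.

\paragraph{The grammar.}
Only the nonterminal $\nt{Head}$ depends on the family of models:
\begin{align*}
\nt{Head}&\to (x:=\nxt(x))^+ &&\text{for the } C_m,\\
\nt{Head}&\to (z:=\nxt(z))^+;\ x:=\key(z) &&\text{for the } D_m.
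\end{align*}
There is a nonterminal $P_\ell$ for each instruction $\ell$, and the machine
starts at instruction~$1$. The start symbol is $S$.
\begin{align*}
S&\to \nt{Head};\ k_0:=\key(x);\ k_1:=k_0;\ \dots;\ k_4:=k_0;\ P_1\\
\nt{Look}&\to \nt{Head};\ (x:=\nxt(x))^*;\ k:=\key(x);\ x:=\nxt(x);\ k':=\key(x)\\
\nt{Inc}_i&\to \nt{Look};\ \assert(k=k_i);\ k_i:=k'\\
\nt{Dec}_i&\to \nt{Look};\ \assert(k'=k_i);\ k_i:=k\\
\nt{Tick}&\to \nt{Inc}_3;\ \assume(k_3\neq k_0);\ \nt{Inc}_4;\ \nt{Inc}_4;\ \assume(k_3\neq k_4)
\end{align*}
If $\ell$ increments counter $i$ and goes to $\ell'$, we add
$P_\ell\to\nt{Inc}_i;\nt{Tick};P_{\ell'}$. If $\ell$ goes to $\ell'$ when
counter $i$ is zero, and otherwise decrements it and goes to $\ell''$, we add
\begin{align*}
P_\ell&\to \assert(k_i=k_0);\ \nt{Tick};\ P_{\ell'},\\
P_\ell&\to \assert(k_i\neq k_0);\ \nt{Dec}_i;\ \nt{Tick};\ P_{\ell''}.
\end{align*}
A use of one of these three kinds of production is a \emph{round}. Finally,
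every $\ell$ has the production $P_\ell\to\assert(\bot)$. The halting
instruction has no other.

\paragraph{All programs are coherent and incorrect.}
Every function application has $x$ or $z$ as its argument. It builds a term not
built before, since each $\nt{Head}$ applies $\nxt$ at least once. The only
terms compared are those stored in $k,k',k_0,\dots,k_4$, and these are never
used as arguments. So each application adds a new node, and each equality
assumption involves nodes without outgoing edges. By Lemma~\ref{lem:graph},
every execution is coherent.

In the free term model the first $\nt{Inc}$ or $\nt{Dec}$ fails its assertion,
and it comes before every $\assume$ statement of the program. A program with no
round reaches $\assert(\bot)$ directly. So every program is incorrect.

\paragraph{If the machine halts, one model suffices.}
Suppose it halts after $T$ steps. Run any program on $C_m$ or $D_m$, as
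appropriate, with $m>2T$. After the first $\nt{Head}$ we have $x=a_0$, up to a
rotation of the indices in $C_m$. Each $\nt{Look}$ reads the keys of two
consecutive positions, where positions beyond the end of $D_m$ have key $\nil$.
Suppose $k_i=b_v$. If $v<m-1$, then $\nt{Inc}_i$ either fails or sets $k_i$ to
$b_{v+1}$. If $v>0$, then $\nt{Dec}_i$ either fails or sets $k_i$ to $b_{v-1}$.

By induction, unless an assertion has already failed, the first $t\le T$ rounds
follow the first $t$ steps of the machine. They leave $k_i=b_{v_i}$, where
$v_1,v_2$ are the counter values, $v_3=t$ and $v_4=2t$. The assumptions in round
$t$ hold because $0<t<2t<m$. So the program fails an assertion on the way, or
reaches its final $\assert(\bot)$ after at most $T$ rounds. The class $\C$
contains such a model, and that model is a test suite.

\paragraph{If the machine does not halt, no finite set suffices.}
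Fix $N$ and let $L=N!$. Every function $F$ on at most $N$ elements satisfies
$F^a=F^b$ when $a,b\ge N$ and $a\equiv b\pmod L$. In a model of size at most
$N$, define
\[
\kappa_j=\key(\nxt^{L+j}(\hat x))
\qquad\text{or}\qquad
\kappa_j=\key(\nxt^{j}(\key(\nxt^L(\hat z)))),
\]
for the first and the second version of $\nt{Head}$, respectively. In both cases
$\kappa_L=\kappa_{2L}$.

Let the first $\nt{Head}$ apply $\nxt$ exactly $L$ times, so that
$k_0=\kappa_0$. Any later $\nt{Look}$ can be \emph{aimed} at any $j\geq0$,
meaning that it yields $(k,k')=(\kappa_j,\kappa_{j+1})$ in all models of size at
most $N$ at once. In the first version, make the total number of steps that $x$
has taken when $k$ is read congruent to $j$ modulo $L$. In the second, advance
$z$ by $L$ steps and then $x$ by $j$ steps.

Let $p_N$ follow the run of the machine for $L$ rounds and then assert $\bot$.
When counter $i$ should have value $v$, aim $\nt{Inc}_i$ at $v$ and $\nt{Dec}_i$
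at $v-1$. Run $p_N$ on any model of size at most $N$, for as long as its
assumptions hold. Then $k_i=\kappa_v$ for the intended value $v$ of counter $i$,
so the assertions in $\nt{Inc}$ and $\nt{Dec}$ hold. After $t$ rounds both
machine counters are at most $t$, and the assumptions have established
$\kappa_j\ne\kappa_0$ for $1\le j\le t$. So the assertions that test for zero
hold too. The last assumption of round $L$ is $\kappa_L\neq\kappa_{2L}$, which is
false, so the final $\assert(\bot)$ is not reached. Hence the incorrect coherent
program $p_N$ passes every model of size at most $N$. \qed
\end{proof}

\begin{corollary}\label{cor:sigma}
Over $\{\nxt,\key\}$, the test suite problem for the class of all finite models
is $\Sigma^0_1$-complete. No computable function of the grammar bounds the
threshold whenever it exists, even for unrealizable grammars.
\end{corollary}

\begin{proof}
It is decidable whether a given finite set of finite models is a test suite
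(Lemma~\ref{lem:wrong} below). So the problem is in $\Sigma^0_1$, and the
reduction above shows hardness. A computable bound would make the instances of
that reduction decidable. \qed
\end{proof}

\section{Null-Terminated Test Suites}\label{sec:dec}

We now give the decision procedure. Section~\ref{sec:summary} restricts the
grammar to its incorrect coherent programs. Section~\ref{sec:cost} gives each
program a cost, in such a way that a null-terminated test suite exists iff the
cost is bounded on these programs. Section~\ref{sec:game} decides boundedness.
Section~\ref{sec:proc} assembles the parts, and Section~\ref{sec:lower} proves
the lower bounds.

\subsection{An Automaton for Coherent Executions}\label{sec:summary}

Coherent executions were shown to be recognizable by a finite automaton
in~\cite{mmv}. Govind, Shoham and Gurfinkel~\cite{gsg} pointed out that the
construction there is valid only for unary functions. For instance, an
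assumption $x=y$ must merge $f(x,d)$ with $f(y,d)$ even when $d$ is dead. They
repair this by retaining dead arguments. We need the inner workings of the
automaton and an exponential bound on its size, so we give a version that
retains dead arguments only for pairs of entries.

Call an execution \emph{bad} if it has a prefix $\rho\cdot\assert(\bot)$ with
$\rho$ feasible in some model.

\begin{lemma}\label{lem:summary}
One can construct, in time $2^{\poly(|V|)}$, a deterministic automaton $\D$
whose state after an execution tells whether it is coherent and, if so, whether
it is feasible in some model and whether it is bad.
\end{lemma}

\begin{proof}
Two entries $f(\bar u)=u$ and $f(\bar v)=v$ are \emph{compatible} if, for each
$i$, either $u_i=v_i$ or both $u_i$ and $v_i$ are live. Every entry is
compatible with itself. The automaton has a sink for incoherent executions. Its
state after a coherent execution records:
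\begin{enumerate}
\item the partition of $V$ by nodes, whose blocks name the live nodes;
\item the assumed disequalities between live nodes, and two bits for
feasibility and badness;
\item the set of compatible pairs of entries, with every dead node replaced by
the symbol $\bullet$.
\end{enumerate}
If $r$ is the largest arity, the last set is drawn from at most
$|\Sigma|(|V|+1)^{2r+2}$ possibilities. So there are $2^{\poly(|V|)}$ states. We
show, using Lemma~\ref{lem:graph}, that the state and the next letter determine
the next state.

For $x:=f(\bar z)$, an existing entry on the nodes of $\bar z$ is visible,
paired with itself. If its value is $\bullet$, go to the sink. If its value is
live, the step acts as a copy. If there is no such entry, add a live node and an
entry. The new entry is compatible exactly with the $f$-entries whose arguments
are all live.

After any assignment to $x$, the old node $w$ of $x$ may die. In that case
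discard the pairs in which some argument position holds $w$ on one side only.
Replace $w$ by $\bullet$ in the others, and forget the disequalities that
involve $w$.

For $\assume(x=y)$, a shortest path from $x$ or $y$ to a dead node has only live
nodes before its end, so it is visible in the state. If there is one, go to the
sink. Otherwise the set $U$ of nodes reachable from $x$ or $y$ consists of live
nodes. We claim that any two distinct nodes related by $\theta$ lie in $U$. This
follows by induction on the closure. Two different entries with the same symbol
and related arguments differ in some position. Both arguments in that position
lie in $U$, and hence so do both values.

Thus the rule defining $\theta$ is applied only to compatible pairs with live
values, and $\theta$ can be computed from the state. Since no dead node is
merged, the compatible pairs of the quotient are exactly the images of the old
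compatible pairs. For the same reason, and because a dead node never becomes
live again, the two sides of a forgotten disequality are never merged later. So
the feasibility bit can be maintained. The updates for $\assume(x\ne y)$ and
$\assert(\bot)$ are immediate. \qed
\end{proof}

\begin{lemma}\label{lem:wrong}
From $\G$ one can construct a grammar $\R$ for the incorrect coherent programs
in $L(\G)$. It has size $|\G|\cdot2^{2^{\poly(|V|)}}$ and is built in time
polynomial in this bound. Moreover, it is decidable whether a given finite set
of finite models is a test suite for $\G$.
\end{lemma}

\begin{proof}
Given a finite automaton, associate with a statement $s$ the set of pairs
$(q,q')$ such that some word of $\Exec(s)$ leads from $q$ to $q'$. The relation
of a compound statement is determined by the relations of its parts. So we can
split each nonterminal into copies, one for each relation. For the automaton
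$\D$, the relation of a program tells whether it is coherent and incorrect. Keep
the corresponding copies of the start symbols to obtain $\R$.

Failure on a given finite model is also recognized by a finite automaton, which
tracks the values of the variables. Refine $\R$ by these automata in the same
way, and test whether it generates a program that passes all the given models.
\qed
\end{proof}

\subsection{Measuring the Smallest Counterexample}\label{sec:cost}

A long execution can be feasible in a small null-terminated model, provided that
most of its terms evaluate to $\nil$. We define a nondeterministic automaton
$\B$ that guesses these terms and pays for the others. Its transitions have
weight $0$ or $1$.

A state of $\B$ is a state of $\D$ together with a marking of each live node as
\emph{null} or \emph{proper}. There is one further state $\err$. The set $I$ of
initial states consists of the initial state of $\D$ with all possible markings.
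The automaton follows $\D$, keeps the marks of existing nodes, and blocks if the
execution becomes incoherent or infeasible. In addition:
\begin{itemize}
\item A new node may be marked null. If none of its arguments is null, it may
instead be marked proper, at weight $1$. All other transitions have weight $0$.
\item On $\assume(x\neq y)$, it blocks if both nodes are null.
\item On $\assume(x=y)$, it blocks if $\theta$ relates a null node to a proper
one, or if the quotient has a cycle of live proper nodes.
\item On $\assert(\bot)$, it moves to $\err$, where it stays on every letter.
\end{itemize}
Let $\cost(p)\in\mathbb N\cup\{\infty\}$ be the least weight of a run from $I$
to $\err$ on a word of $\Exec(p)$. Let $g(N)$ be the number of terms of height
less than $N$ over $\Sigma$ and the constants $\hat x$, for $x\in V$.

\begin{lemma}\label{lem:cost}
Let $p$ be a coherent program.
\begin{enumerate}
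\item[(a)] If $\cost(p)$ is finite, then $p$ fails on a null-terminated model of
size at most $\cost(p)+|V|+1$.
\item[(b)] If $p$ fails on a null-terminated model of size $N$, then
$\cost(p)\le g(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a cheapest run, and let $\rho$ be the word it reads before the first
$\assert(\bot)$. If each dead node keeps its last mark, the run marks the whole
term graph. The following properties are invariant.
\begin{enumerate}
\item[(1)] An entry with a null argument has a null value.
\item[(2)] The sides of each assumed disequality are different nodes, and are
not both null.
\item[(3)] There is no cycle of proper nodes.
\end{enumerate}
Properties (1) and (2) are checked when the entry or the disequality is created.
They survive merging, because only nodes with equal marks are merged and $\D$
checks feasibility. For (3), a new node has no outgoing edge, so it creates no
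cycle. A cycle created by $\assume(x=y)$ passes through a merged node, and hence
through the image of the set $U$ from the proof of Lemma~\ref{lem:summary}. That
image is closed under edges and consists of live nodes. So the whole cycle is
live, and $\B$ detects it.

Define a model on the proper nodes of $H(\rho)$ and an element $\nil$. Put
$f(\bar u)=u$ for each entry with a proper value $u$, and let all other function
values be $\nil$. By (1) and (3) this model is well defined and null-terminated.
The map that fixes the proper nodes and sends the null nodes to $\nil$ preserves
every entry. Start each variable $x$ at the image of the node of $\hat x$. Then
each computed term evaluates to the image of its node. So the assumed equalities
hold, and the assumed disequalities hold by (2). Hence $p$ fails on this model.
There are at most $|V|+\cost(p)$ proper nodes.

(b) Let $\rho\cdot\assert(\bot)$ be a shortest failing prefix in the given model
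$\M$. For each prefix of $\rho$, all terms in one node have the same value in
$\M$. Mark a node null iff this value is $\nil$. These choices are allowed,
because $\nil$ is absorbing. The automaton never blocks: the assumptions hold in
$\M$, and a cycle of proper nodes would give a cycle in $\M$ that avoids $\nil$.
So the run reaches $\err$, where it reads the rest of the execution.

The steps of weight $1$ compute pairwise distinct terms whose values are not
$\nil$. In such a term, any chain of nested subterms has pairwise distinct
values, by acyclicity. So the term has height less than $N$. \qed
\end{proof}

\subsection{Bounding the Cost over a Grammar}\label{sec:game}

What remains is a limitedness problem on finite trees. Its decidability follows
from the theory of regular cost functions~\cite{cl10,bckpv}. We give a direct
proof, which yields the bounds we need. The game is a tree version of the one
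in~\cite{boj}, and the scoring argument goes back to~\cite{cl08}.

\begin{lemma}\label{lem:game}
Let $\R$ be a grammar and let $\B$ have $n$ states. One can decide in time
$\poly(|\R|)\cdot2^{\poly(n)}$ whether $\cost$ has a finite bound on $L(\R)$. If
it does, then it is at most $2^{|\R|\cdot2^{\poly(n)}}$.
\end{lemma}

\begin{proof}
We first simplify the trees on which the game is played.

\paragraph{Expressions.}
The definition of $\Exec$ turns $\R$ into a tree grammar that generates regular
expressions. For an expression $e$ and a pair $o=(q,q')$ of states, let $d_e(o)$
be the least weight of a run from $q$ to $q'$ on a word of $e$. The cost of $e$
is the minimum of $d_e$ on $S_0=I\times\{\err\}$. The function $d_e$ depends
only on the operator of $e$ and on the corresponding functions of its immediate
subexpressions.

Introduce a unary operator $\sqr$, where $\sqr(e)$ denotes the language of
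$e\cdot e$. A cheapest run on $e^*$ need not repeat a state between iterations,
so it uses fewer than $n$ iterations. We may therefore replace $e^*$ by
$\lceil\log_2 n\rceil$ applications of $\sqr$ to $\varepsilon+e$, without
changing $d$.

At a leaf, which is $\varepsilon$ or a letter, $d$ takes values in
$\{0,1,\infty\}$. At an inner node, $d_e(o)$ is a minimum of sums. We call each
sum a \emph{rule} for $o$, and its summands \emph{premises}. A premise $(i,o')$
stands for the value of $o'$ at child $i$. For $o=(q,q')$, and $r$ ranging over
the states, the rules are
\[
\begin{array}{ll}
e_1+e_2:& [(1,o)] \text{ and } [(2,o)],\\
e_1\cdot e_2:& [(1,(q,r)),\ (2,(r,q'))],\\
\sqr(e_1):\quad& [(1,(q,r)),\ (1,(r,q'))].
\end{array}
\]
The set of pairs with $d_e(o)=0$ can be computed bottom-up. Split the
nonterminals so that all expressions derived from a nonterminal $X$ have the same
such set $Z(X)$, and remove the nonterminals that derive nothing. Keep only the
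start symbols $X$ with $Z(X)\cap S_0=\emptyset$, since the others give cost $0$.
In each production, delete the premises of value $0$ from all rules. Every rule
for a pair outside $Z(X)$ then retains one premise or two. We call it
\emph{heavy} if it retains two.

\paragraph{The game.}
There are two players, Builder and Tester. A position $(X,S)$ consists of a
nonterminal and a set of pairs disjoint from $Z(X)$. Builder chooses a start
symbol $X$, and play begins at $(X,S_0)$. If there is no start symbol, Tester
wins. A round from $(X,S)$ goes as follows.
\begin{enumerate}
\item Builder chooses a production of $X$. If it produces a leaf $e$, the play
ends, and Tester wins iff $d_e(o)<\infty$ for some $o\in S$.
\item Otherwise, for each $o\in S$ and each rule for $o$, Builder chooses one of
its premises $(i,o')$. This creates an \emph{edge} $(o,o',b)$ in direction $i$,
where $b=1$ if the rule is heavy and $b=0$ if not. Edges with $b=1$ are called
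heavy.
\item Tester chooses a child $i$ and a set $E$ of edges in direction $i$. Play
moves to $(X_i,S')$, where $X_i$ is the nonterminal of that child and $S'$ is
the set of targets of $E$.
\end{enumerate}
A \emph{thread} is a path that starts in $S_0$ and takes one edge from each
successive set $E$. Every member of the current set $S$ is the end of a thread.
Tester wins an infinite play iff no thread has infinitely many heavy edges.

A nondeterministic B\"uchi automaton with $O(n^2)$ states recognizes Builder's
winning condition, by guessing a thread. It has an equivalent deterministic
parity automaton with $2^{\poly(n)}$ states and $O(n^2)$
priorities~\cite{piterman}. The product is a parity game with
$K\le|\R|\cdot2^{\poly(n)}$ positions, counting the intermediate ones. In a
parity game one player has a positional winning strategy~\cite{ej}. The winner
can be found in polynomial time when the number of priorities is at most the
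logarithm of the number of positions~\cite{calude}. After padding the game, this
gives the stated running time. It remains to show that Tester wins iff the cost
is bounded.

\paragraph{If Tester wins, the cost is at most $2^{Kn^2}$.}
Fix a positional winning strategy for Tester, and an expression derived from a
start symbol. Let Builder follow its derivation, and always choose a premise of
largest value. The play ends at a leaf, where some $o\in S$ has a finite value.
This value is not $0$, so it is $1$. Take a thread that ends in $o$. By Builder's
choices, the source of each of its edges has at most $2^b$ times the value of the
target. So the cost is at most $2^h$, where $h$ is the number of heavy edges on
the thread.

Suppose $h>Kn^2$. Then two of the heavy edges leave the same pair, in two rounds
that begin at the same position of the parity game. Builder can repeat forever
his moves from the first of these rounds until just before the second. Tester
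repeats her answers, and a thread with infinitely many heavy edges results. This
contradicts the choice of her strategy.

\paragraph{If the cost is at most some $N$, Tester wins.}
Suppose instead that Builder has a winning strategy, and fix one. Let Tester keep
a \emph{score} $s(o)\le N$ for each $o\in S$, initially $0$. Once a direction is
chosen, the new score of $o'$ is the minimum of $s(o)+b$ over Builder's edges
$(o,o',b)$ in that direction. She puts into $E$ the edges that attain this
minimum, provided that it is at most $N$. The number of heavy edges on any
thread then equals the score of its end, so she wins every infinite play.

Hence the play is finite whichever directions she chooses. By K\"onig's lemma,
these plays together form a finite derivation of an expression, whose cost is at
most $N$. We descend through this expression, maintaining a pair $o\in S$ with
\[
s(o)+d(o)\le N.
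\]
Such a pair exists at the root. At an inner node take a rule that attains $d(o)$.
Let $(o,o',b)$ be the edge Builder created for it, and move in its direction.
Every retained premise has value at least $1$, so $d(o')\le d(o)-b$. Thus
$s(o)+b+d(o')\le N$. It follows that $o'$ belongs to the next set and satisfies
the invariant. We arrive at a leaf with some $o\in S$ and $d(o)\le N$. Tester
wins this play, a contradiction. \qed
\end{proof}

\subsection{Decision Procedure}\label{sec:proc}

\begin{theorem}\label{thm:upper}
Fix a finite signature. Whether a grammar $\G$ over variables $V$ has a
null-terminated test suite is decidable in time
$\poly(|\G|)\cdot2^{2^{\poly(|V|)}}$. If it has one, then its threshold is at
most
\[
2^{|\G|\cdot2^{2^{\poly(|V|)}}},
\]
and both the threshold and a test suite are computable.
\end{theorem}

\begin{proof}
Construct $\R$ by Lemma~\ref{lem:wrong}. By Lemma~\ref{lem:cost}, a
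null-terminated test suite exists iff $\cost$ has a finite bound on $L(\R)$. The
threshold then exceeds this bound by at most $|V|+1$. Apply Lemma~\ref{lem:game}
with $n=2^{\poly(|V|)}$. To find the exact threshold, check for $N=0,1,2,\dots$
whether the null-terminated models of size at most $N$ form a test suite, using
Lemma~\ref{lem:wrong}. \qed
\end{proof}

\subsection{Matching Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose that the signature contains a unary symbol $\nxt$.
\begin{enumerate}
\item[(a)] The test suite problem for null-terminated models is $\twoexp$-hard.
\item[(b)] For each $n$ there is a grammar of size $\poly(n)$ whose threshold in
the null-terminated models exists and exceeds $2^{2^{2^n}}$.
\end{enumerate}
Both statements hold for grammars that generate only coherent loop-free
programs.
\end{theorem}

\begin{proof}
Consider an alternating Turing machine that starts in state $q_0$ on a blank
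tape, and whose head stays within the cells $0,\dots,2^n-1$. Each non-halting
state has two transitions on each symbol. With $n$ in unary, acceptance is
$\twoexp$-hard~\cite{cks}. As in~\cite{kmmmv}, a program checks just one tape
cell, which is chosen by the model. Unlike there, it visits the whole computation
tree depth first, undoing each transition on the way back. It therefore reads no
input to resolve universal choices.

The variables are $\mathtt0$ and $\mathtt1$, one variable $t_a$ for each tape
symbol $a$, two $n$-bit vectors $\bar h$ and $\bar s$, and $c,z,z'$. The block
$\nt{Init}$ assumes that $\mathtt0\ne\mathtt1$, that the $t_a$ are pairwise
distinct, and that each bit of $\bar s$ equals $\mathtt0$ or $\mathtt1$. It then
sets $\bar h$ to zero and $c$ to $t_{\mathrm{blank}}$. We use the following
blocks, each written with $O(n)$ nested conditionals:
\begin{align*}
\nt{Read}(a)&:\quad \kw{if}\ \bar h=\bar s\ \kw{then}\ \assert(c=t_a),\\
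\nt{Write}(a)&:\quad \kw{if}\ \bar h=\bar s\ \kw{then}\ c:=t_a,\\
\nt{Move}(\pm1)&:\quad \text{add $\pm1$ to $\bar h$ modulo $2^n$}.
\end{align*}
For a transition $\delta$ that reads $a$, writes $b$, moves by $m$ and enters
$q'$, let
\[
\nt{Step}_\delta\to\nt{Write}(b);\ \nt{Move}(m);\ P_{q'};\ \nt{Move}(-m);\ \nt{Write}(a).
\]
Let $\delta_1,\delta_2$ be the transitions of state $q$ on symbol $a$. The
productions of $P_q$ are, for all $a$,
\begin{align*}
P_q&\to\nt{Read}(a);\ \nt{Step}_{\delta_i}\quad(i=1,2)&&\text{if $q$ is existential},\\
P_q&\to\nt{Read}(a);\ \nt{Step}_{\delta_1};\ \nt{Step}_{\delta_2}&&\text{if $q$ is universal},\\
P_q&\to z:=\nxt(z)&&\text{if $q$ is accepting}.
\end{align*}
Rejecting states have no production. With start symbol $S$, the remaining
productions are
\begin{align*}
S&\to\nt{Init};\ P_{q_0};\ (z:=\nxt(z))^*;\ \nt{End},\\
\nt{End}&\to z':=\nxt(z);\ \assume(z\neq z');\ \assert(\bot).
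\end{align*}
Each application of $\nxt$ adds a new node. Equality assumptions involve only
initial constants to which no function is applied. So all programs are coherent.

A program determines a sequence of reads, writes and moves. Perform them on an
actual blank circular tape with $2^n$ cells, and call the program \emph{honest}
if every $\nt{Read}(a)$ finds $a$ under the head. By induction, in an honest
program each part derived from some $P_q$ restores the tape and the head.
Therefore the honest derivations from $P_{q_0}$ correspond exactly to the
accepting computation trees.

In any model that satisfies $\nt{Init}$, the variable $c$ represents the content
of cell $\bar s$ of this tape. A dishonest program therefore fails when $\bar s$
addresses the cell of a wrong read. For this it suffices to take a model with
elements for $\mathtt0$, $\mathtt1$, the $t_a$ and $\nil$, in which every
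function value is $\nil$. So finitely many null-terminated models expose all the
dishonest programs.

An honest program can fail only in $\nt{End}$. Suppose it applies $\nxt$ exactly
$\ell$ times before that. It fails on a null-terminated model iff $\nt{Init}$
holds and $\nxt^\ell(\hat z)\neq\nil$. Such models exist, and all of them have
more than $\ell$ elements.

(a) If the machine does not accept, all programs are dishonest and a test suite
exists. If it accepts, there are honest programs with arbitrarily large $\ell$,
and no test suite exists. The grammar has polynomial size, and $\twoexp$ is
closed under complement.

(b) Remove $(z:=\nxt(z))^*$ from the production of $S$. Take a deterministic
machine with $\poly(n)$ states that marks off $2^n$ cells, runs a binary counter
on them until it overflows, and accepts. It uses $2^{O(n)}$ cells and at least
$2^{2^n}$ steps. Make every non-halting state universal, with two copies of each
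transition, and apply the construction with $O(n)$ address bits. There is now
exactly one honest program, so a test suite exists. That program applies $\nxt$
once for each leaf of the computation tree, so $\ell\ge2^{2^{2^n}}$. \qed
\end{proof}

\section{Further Results}\label{sec:further}

\subsection{Convergence of CEGIS}

Consider the following loop over a class $\C$ of finite models. A learner
proposes any coherent program in $L(\G)$ that passes the models collected so far.
If there is none, the answer is that $\G$ is unrealizable. If the proposal is
correct, it is the answer. Otherwise a verifier adds a smallest model in $\C$ on
which the proposal fails, and the loop is stuck if there is no such model. We say
that CEGIS \emph{converges} on $\G$ if every run ends with an answer.

\begin{corollary}
Over a fixed finite signature with a unary symbol, convergence of CEGIS with
null-terminated models is $\twoexp$-complete. Over $\{\nxt,\key\}$, convergence
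with arbitrary finite models is $\Sigma^0_1$-complete.
\end{corollary}

\begin{proof}
We show that CEGIS converges iff a test suite exists. If one exists, each
iteration adds a model whose size is at most the threshold and which is not
isomorphic to an earlier one. So the loop ends with an answer. If none exists,
then at every stage some incorrect coherent program passes all the collected
models, and the learner may propose it. Now apply Theorems~\ref{thm:upper}
and~\ref{thm:lower} and Corollary~\ref{cor:sigma}. \qed
\end{proof}

\subsection{Transition Systems}

A transition system in~\cite{kmmmv} is a finite flowchart. Each state is labeled
by an assignment, by $\assert(\bot)$, or by a check of $x=y$, whose two outcomes
contribute $\assume(x=y)$ and $\assume(x\ne y)$ to the execution. Some states,
including all those labeled $\assert(\bot)$, are halting. A specification
consists of deterministic automata $\A_S$ and $\A_R$. A system satisfies it if
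$\A_S$ accepts all its executions and $\A_R$ accepts those that end in a halting
state. The specification is realizable if some correct coherent system satisfies
it. Here the phenomenon of Example~\ref{ex:factorial} cannot occur.

\begin{proposition}
If $(\A_S,\A_R)$ is unrealizable, then every coherent transition system that
satisfies it fails on a model of size at most
$|\A_S|\cdot|\A_R|\cdot2^{\poly(|V|)}$.
\end{proposition}

\begin{proof}
Play a safety game on the $n$ states of $\A_S\times\A_R\times\D$. In each round
the system chooses a label and decides whether to halt after it, and the
environment chooses the outcome if the label is a check. The system loses if the
execution leaves $L(\A_S)$, halts outside $L(\A_R)$, becomes incoherent, or
becomes bad. A positional winning strategy for the system would be a correct
coherent transition system satisfying the specification. So the environment
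wins, and it can force the win within $n$ rounds.

Against a coherent system that satisfies the specification, the environment can
win only through a bad execution. The term graph of that execution has at most
$n+|V|$ nodes, and Lemma~\ref{lem:graph}(c) gives the model. \qed
\end{proof}

A transition system may postpone a failure forever by entering a cycle. The
derivation of a program must end, so a grammar may allow a failure to be
postponed arbitrarily long without allowing it to be avoided.

\section{Related Work}

Coherence was introduced for verification in~\cite{mmv}, and its treatment of
non-unary functions was corrected in~\cite{gsg}. The synthesis problems studied
here are those of~\cite{kmmmv}. That work quantifies over all models for each
program. Our question fixes the models first and then quantifies over all
programs.

The closest work on examples is by Hu et al.~\cite{hu19,hu20}. They give methods
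for proving unrealizability on a given finite set of examples, exact ones in the
case of linear integer arithmetic, and they show that a suitable set need not
exist. They do not decide whether it exists. Unrealizability logic~\cite{kdr}
is a proof system that can also reason about infinitely many examples.
Kim~\cite{kim} places general synthesis, and synthesis from finitely many
examples, in the arithmetical hierarchy. Jha and Seshia~\cite{js} compare the
learning power of variants of CEGIS, including the variant with minimal
counterexamples. Our results instead treat convergence as a decision problem
about a given grammar, in a setting where realizability is itself decidable.

Limitedness over finite trees is decidable by work of Colcombet and
L\"oding~\cite{cl08,cl10}. Two-way cost automata are treated in~\cite{bckpv}, and
Benedikt et al.~\cite{bccv} analyze the complexity of related problems in order
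to decide boundedness for guarded logics. Lemma~\ref{lem:game} belongs to this
line of work, and we claim no new technique for it. The link with finite models
is Lemma~\ref{lem:cost}. The overall pattern of Theorem~\ref{thm:undec}, in which
a halting run gives a finite witness and an infinite run defeats every finite
witness, is familiar from the undecidability of regular separability for
context-free languages~\cite{sw}.

\section{Conclusions}

For a fixed signature with a unary function, deciding whether the assertions of a
coherent synthesis problem can be replaced by finitely many null-terminated
examples is $\twoexp$-complete, as synthesis itself is. The examples may have to
be triply exponential. Allowing one more cycle in the examples makes the question
undecidable, and with arbitrary finite examples there is no computable bound on
their size.

We have not treated recursive programs. It would also be useful to find natural
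restrictions on grammars that guarantee small thresholds, and to determine the
least number of models in a test suite, as opposed to their size.

\end{document}
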